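\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\hspace{6pt}}
\newcommand{\fin}{\hfill$\square$\medskip}
\newcommand{\bib}{\vskip 2mm\noindent}
\newcommand{\Pn}{\mathbb{P}_n}

\begin{document}

\noindent THE NUMBER OF OBSERVATIONS NEEDED TO FIT AND TEST THE MULTIVARIATE POISSON DISTRIBUTION
\vskip 6mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

The general $m$-variate Poisson distribution has $2^m-1$ parameters, one shock intensity for each nonempty set of coordinates. We determine how the sample size $n$ must grow with $m$ in order to fit and test it, assuming only that the marginal means are at most $\mu$. The $2^m-1$ joint cumulants, of all orders up to $m$, can be estimated uniformly consistently if and only if $m/n\to0$. For $\mu<\log2$ the minimax rate is $\sqrt{m/n}$ up to a factor $\sqrt{\log m}$, and the constant $\log 2$ cannot be increased. This yields a goodness-of-fit test for every submodel. The intensities are much harder to learn. To estimate the intensity of the shock that acts on a set $B$, or to test whether it vanishes, $\exp\{(m-|B|)^{1/2+o(1)}\}$ observations are necessary and, up to a factor $m$, sufficient. An explicit estimator recovers all the intensities from $\exp\{O(\sqrt m)\}$ observations.

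\section{Introduction}

Counts recorded on the same unit are often dependent because some events, called shocks, raise several of them at once. The standard model for this situation is the multivariate Poisson distribution (MPD) of Teicher (1954). Let $Y_A$, for the nonempty subsets $A$ of $[m]=\{1,\ldots,m\}$, be independent Poisson variables with means $\lambda_A\geq0$, and let
\[X_i=\sum_{A\ni i}Y_A,\qquad 1\leq i\leq m.\]
The probability generating function (pgf) of $\boldsymbol X=(X_1,\ldots,X_m)$ is
\[g(u;\lambda)=\exp\Big\{\sum_A\lambda_A(u^A-1)\Big\},\qquad u^A=\prod_{i\in A}u_i .\]
These are exactly the infinitely divisible laws with Poisson marginals (Dwass and Teicher, 1957), and $m=2$ gives the bivariate distribution of Holgate (1964). For nonempty $S\subseteq[m]$, the joint cumulant of $(X_i)_{i\in S}$ is
\[\kappa_S=\sum_{A\supseteq S}\lambda_A .\]
By M\"obius inversion, the cumulants give a second parametrization of the family.

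Novoa-Mu\~noz (2019) constructed a goodness-of-fit (gof) test for the bivariate case from differential equations satisfied by the pgf. Its extension to dimension $m$, for the submodel with a single common shock, uses one equation for each nonempty set of coordinates. At $u=(1,\ldots,1)$ these $2^m-1$ equations amount to prescribing all the $\kappa_S$. Because of the calculations involved, he advised against the test for $m\geq3$.

This raises a question that precedes any computation: how many observations does it take to check so many equations? Sample cumulants suggest a discouraging answer. If all the coordinates equal one Poisson variable with mean $\mu$, the influence function of the sample cumulant of order $m$ is a monic polynomial of degree $m$. Its variance is at least that of the monic Charlier polynomial, which is $m!\,\mu^m$.

We show that a number of observations proportional to $m$ is necessary and sufficient for all the cumulants together (Theorem \ref{cum}). The rate of convergence changes when the bound on the means crosses $\log2$. We then show that the logarithm of the sample size needed to identify an individual shock $B$ is $\sqrt{m-|B|}$, up to logarithmic terms (Theorems \ref{int} and \ref{epgf}). Thus one parametrization of the MPD has a linear cost and the other has a cost of about $e^{\sqrt m}$, and both costs are far below the number of parameters. Nothing is assumed about the number, the sizes or the overlaps of the shocks. All proofs are in the Appendix.

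The following notation is used throughout. We fix $\mu>0$ and put
\[\Lambda_m=\Big\{\lambda:\ \lambda_A\geq0\text{ for all }A,\ \ \sum_{A\ni i}\lambda_A\leq\mu\text{ for all }i\Big\}.\]
The letters $c$ and $C$ stand for positive constants that depend only on $\mu$ and may change from line to line. The MPD with intensities $\lambda$ is $P_\lambda$, with expectation $E_\lambda$ and cumulant vector $\kappa(\lambda)$, and $\|\kappa\|_\infty=\max_S|\kappa_S|$. The data $\boldsymbol X_1,\ldots,\boldsymbol X_n$ are independent with law $P_\lambda$, and $\Pn$ is their empirical measure. We write $d_{TV}$ for the total variation distance. For a complex vector $\zeta=(\zeta_A)$ and $T\subseteq[m]$ we put $\zeta[T]=\sum_{A\cap T\neq\emptyset}\zeta_A$. For $x\in\mathbb N_0^m$ we put $Z(x)=\{j\in[m]:x_j=0\}$ and $x_0=1$.

\section{Review of the existing results}

\subsection{Tests and estimators for the MPD}

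Consistent gof tests for the model with a single common shock were given by Novoa-Mu\~noz and Jim\'enez-Gamero (2014, 2016) and Novoa-Mu\~noz (2019). Wang and Wei\ss\ (2026) derived bivariate tests from Stein identities. In all these works the dimension is fixed. Chhor and Carpentier (2020) obtained minimax testing rates in arbitrary dimension for independent Poisson coordinates.

In applications the full family is usually reduced to one common shock or to shocks acting on pairs (Karlis and Meligkotsidou, 2005; Inouye et al., 2017). Estimation of $\lambda$ is a multivariate form of decompounding (Buchmann and Gr\"ubel, 2003). When the sets with $\lambda_A>0$ are known, it is the network tomography problem of Vardi (1996). For unknown sets, Smith et al. (2020) apply M\"obius inversion to sample cumulants of order $m$, and use sparsity heuristics to lower that order. To our knowledge, the sample size required by the unrestricted family has not been determined before.

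\subsection{Population recovery}

The closest mathematical results concern population recovery (Dvir et al., 2012). There, a law on $\{0,1\}^m$ is estimated from observations whose coordinates have been corrupted independently, by a known mechanism. Under erasures, polynomially many observations suffice (Moitra and Saks, 2013). De, O'Donnell and Servedio (2017) and Polyanskiy, Suresh and Wu (2017) found sharp bounds by complex analysis. The latter showed that the rate $n^{-1/2}$ is lost when the erasure probability exceeds $1/2$. Both papers show that, under bit flips and for a fixed accuracy, the logarithm of the necessary sample size has order $m^{1/3}$.

We take from these papers the use of analytic continuation, and our threshold $e^{-\mu}=1/2$ corresponds to theirs. In the MPD, however, the noise that hides one shock is the sum of all the others. It is unknown and its coordinates are dependent, so the product formulas of population recovery are unavailable. Propositions \ref{bounded} and \ref{mask} below deal with this dependence. The second shows that it raises the exponent from $1/3$ to $1/2$.

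\section{A stable characterization of the MPD}

For $U\subseteq[m]$ and a complex vector $\zeta$, define the entire function
\[\pi_U(\zeta)=\sum_{T\subseteq U}(-1)^{|T|}e^{-\zeta[T]} .\]
By inclusion and exclusion, $\pi_U(\lambda)=P_\lambda(X_j\geq1\text{ for all }j\in U)$ when $\lambda\geq0$. In particular, $\pi_U(0)$ equals 1 for $U=\emptyset$ and 0 otherwise. Although the sum has $2^{|U|}$ terms, it remains bounded on complex regions that do not shrink with the dimension.

\begin{proposition}\label{bounded}
For every $m$ and every $U\subseteq[m]$ we have $|\pi_U(\zeta)|\leq1$ in each of the following cases.
\begin{itemize}
\item[(a)] $\zeta=s\lambda$, where $\lambda\in\Lambda_m$ and $s$ belongs to the open set
\[\Omega=\Big\{s\in\mathbb C:\ |s|\int_0^\mu e^{-t\,{\rm Re}\,s}\,dt<1\Big\}\supset[0,\infty).\]
\item[(b)] $\sum_{A\ni i}|\zeta_A|\leq\log2$ for all $i$.
\end{itemize}
\end{proposition}

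For real $\zeta$, consider the functions $\phi_{U,\zeta}(x)=\pi_{U\cap Z(x)}(\zeta)$ on $\mathbb N_0^m$. The simplest one, $\phi_{U,0}$, indicates that no coordinate in $U$ is zero. For two laws $P$ and $Q$ with finite means, let
\begin{align*}
\rho_0(P,Q)&=\max_{0\leq i\leq m}\ \max_{U}\ \Big|\int x_i\,\phi_{U,0}(x)\,d(P-Q)\Big|,\\
\rho_1(P,Q)&=\max_{0\leq i\leq m}\ \max_{U}\ \sup_{\nu\in\Lambda_m}\Big|\int x_i\,\phi_{U,-\nu}(x)\,d(P-Q)\Big| .
\end{align*}
These distances involve only first moments and the positions of the zeros. Nevertheless they characterize each member of the family, and they control its cumulants of all orders.

\begin{theorem}\label{stable}
There is $\gamma\in(0,1)$, depending only on $\mu$, such that for all $m$ and all $\lambda,\lambda'\in\Lambda_m$,
\begin{align*}
\|\kappa(\lambda)-\kappa(\lambda')\|_\infty&\leq C\rho_0(P_\lambda,P_{\lambda'})^\gamma,\\
\|\kappa(\lambda)-\kappa(\lambda')\|_\infty&\leq(1+\mu)\,\rho_1(P_\lambda,P_{\lambda'}).
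\end{align*}
\end{theorem}

To use this result we must know how close the empirical measure is to the true law in the two distances. This is the subject of the next section.

\section{Estimation of the cumulants and a test of fit}

\begin{proposition}\label{emp}
Let $n\geq m\geq2$ and $\lambda\in\Lambda_m$. Then $E_\lambda\rho_0(\Pn,P_\lambda)\leq C\sqrt{m/n}$. If $\mu<\log2$, then also $E_\lambda\rho_1(\Pn,P_\lambda)\leq C\sqrt{(m\log m)/n}$.
\end{proposition}

From now on, $\rho=\rho_1$ if $\mu<\log2$ and $\rho=\rho_0$ otherwise, and $\delta_n$ is the corresponding bound in Proposition \ref{emp}. Let $\widehat\lambda_n$ minimize $\rho(\Pn,P_\lambda)$ over the compact set $\Lambda_m$. The estimator $\kappa(\widehat\lambda_n)$ attains the upper bounds below on the minimax risk
\[R_{n,m}=\inf_{\widehat\kappa}\ \sup_{\lambda\in\Lambda_m}E_\lambda\|\widehat\kappa-\kappa(\lambda)\|_\infty .\]

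\begin{theorem}\label{cum}
Let $n,m\geq2$.
\begin{itemize}
\item[(a)] For every $\mu$,
\[c\min\{1,\sqrt{m/n}\}\leq R_{n,m}\leq C(m/n)^{\gamma/2}.\]
Hence $R_{n,m}\to0$ if and only if $m/n\to0$.
\item[(b)] If $\mu<\log2$, then $R_{n,m}\leq C\sqrt{(m\log m)/n}$.
\item[(c)] If $\mu>\log2$, there is $\beta<1/2$, depending only on $\mu$, such that $R_{n,m}\geq c\,n^{-\beta}$ whenever $m\geq C\log n$. Hence no bound of the form $R_{n,m}=O(m^a/\sqrt n)$ holds, for any $a$.
\end{itemize}
\end{theorem}

Part (b) is the relevant case for rare events. In the two insurance data sets studied by Novoa-Mu\~noz (2019), all the estimated means are below $0.25$.

Now let $\mathcal H$ be any nonempty subset of $\Lambda_m$, and consider $H_0:\lambda\in\mathcal H$. An example is the model with a single common shock, including the boundary case of independence. For $0<\alpha<1$, let $\Psi$ be the test that rejects $H_0$ when
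\[T_n=\inf_{\lambda'\in\mathcal H}\rho(\Pn,P_{\lambda'})>\delta_n/\alpha .\]

\begin{corollary}\label{test}
Let $n\geq m\geq2$. Put $r_n=\sqrt{(m\log m)/n}$ if $\mu<\log2$, and $r_n=(m/n)^{\gamma/2}$ otherwise. The test $\Psi$ has level $\alpha$. Its power is at least $1-\alpha$ at every $\lambda\in\Lambda_m$ such that
\[\inf_{\lambda'\in\mathcal H}\|\kappa(\lambda)-\kappa(\lambda')\|_\infty\geq Cr_n/\alpha.\]
\end{corollary}

\section{Behaviour against alternatives defined by one shock}

A user who has rejected a model will want to know which shocks are present. For nonempty $B\subseteq[m]$, let $n_B(\varepsilon)$ be the least $n$ for which some estimator satisfies $E_\lambda|\widehat\lambda_B-\lambda_B|\leq\varepsilon$ for all $\lambda\in\Lambda_m$. In the rest of the paper,
\[0<\varepsilon\leq\min\{10^{-2},(\mu/12)^2\}\qquad\text{and}\qquad\ell=\log(1/\varepsilon).\]

\begin{theorem}\label{int}
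If $b=m-|B|\geq2$, then
\[c\Big\{\ell+\frac{\sqrt{b\,\ell}}{(\log b)^{7/2}}\Big\}\ \leq\ \log n_B(\varepsilon)\ \leq\ \log m+C\big\{\ell+\sqrt{b\,\ell}\,\log b\big\}.\]
The same bounds hold for the least $n$ at which some test of $\lambda_B=0$ against $\lambda_B\geq\varepsilon$ has both error probabilities at most $1/4$ on $\Lambda_m$.
\end{theorem}

The cost is therefore governed by the number of coordinates that the shock does \emph{not} affect. The shock common to all coordinates has intensity $\kappa_{[m]}$ and can be estimated from $O(m)$ observations. Deciding whether $X_1$ and $X_2$ share a shock that affects nothing else takes $\exp\{m^{1/2+o(1)}\}$ observations, whatever test is used.

The lower bound comes from a particular MPD. For a power series $f(u)$, let $\|f\|$ be the sum of the absolute values of its coefficients. Let $v_i=u_i-1$, and let $e_d$ be the elementary symmetric polynomial of degree $d$.

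\begin{proposition}\label{mask}
For every $J\geq1$ there are a number $1\leq K\leq CJ^7$ and an MPD in dimension $2^J$, with means at most $\mu/2$, whose pgf $g$ satisfies
\[\|e_d(v)\,g\|\leq K^d\qquad\text{for all }d\geq0 .\]
\end{proposition}

To interpret this bound, add 1 to each of $k$ coordinates chosen at random. The pgf is then multiplied by
\begin{equation}\label{unif}
Q_k(u)=\sum_{d\geq0}\binom kd\binom{2^J}{d}^{-1}e_d(v),
\end{equation}
where the sum stops at $d=2^J$. For $k\leq2^J/(2K)$, the term of index $d$ in $Q_kg$ has norm at most $2^{-d}$. In this range the resulting law is thus within $2^{1-D}$ of a polynomial in $k$ of degree less than $D$, for every $D$. A polynomial that separates $k=0$ from $k=1,\ldots,N$ needs a degree of order $\sqrt N$, and this is the origin of the square root in Theorem \ref{int}.

\section{Some computational issues}

The definition of $\widehat\lambda_n$ involves exponentially many sets. For the intensities there is also an explicit estimator, based on the empirical pgf $g_n(u)=n^{-1}\sum_{k=1}^n\prod_ju_j^{X_{kj}}$.

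Given $B$, let $i=\min B$. For $|z|=1$, put $u_j=z^{-1}$ if $j\in B$ and $u_j=z$ otherwise. Let $F_{B,n}(z)$ be the point of the disc $\{|w|\leq\mu\}$ nearest to
\[z^{|B|}\,\frac{u_i}{g_n(u)}\,\frac{\partial g_n(u)}{\partial u_i},\]
with $F_{B,n}(z)=0$ if $g_n(u)=0$. With $\delta=\varepsilon/(2\mu)$ and $t=\min\{\pi,\sqrt{\ell/m}\}$, define
\[W(z)=\delta\exp\Big\{\frac{\log(1/\delta)}{2t}\int_{-t}^t\frac{e^{{\rm i}\vartheta}+z}{e^{{\rm i}\vartheta}-z}\,d\vartheta\Big\},\qquad|z|<1 .\]
Using the boundary values of $W$, put
\[\widetilde\lambda_B={\rm Re}\,\frac1{2\pi}\int_{-t}^tF_{B,n}(e^{{\rm i}\vartheta})\,W(e^{{\rm i}\vartheta})\,d\vartheta .\]
This is an empirical version of Carleman's continuation formula (Aizenberg, 1993). Each $\widetilde\lambda_B$ is a one-dimensional integral, and an evaluation of the integrand takes $O(nm)$ operations.

\begin{theorem}\label{epgf}
If $\log n\geq C\{\ell+\sqrt{m\,\ell}\}$, then $E_\lambda\max_B|\widetilde\lambda_B-\lambda_B|\leq\varepsilon$ for all $\lambda\in\Lambda_m$.
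\end{theorem}

By Theorem \ref{int} with $|B|=1$, no estimator can reduce this value of $\log n$ by more than a factor $C(\log m)^{7/2}$.

\begin{remark}
We have not determined the logarithmic factors in Theorems \ref{cum}(b) and \ref{int}, nor the best exponent in Theorem \ref{cum}(a) when $\mu\geq\log2$. We do not know whether the rates of Theorem \ref{cum} can be attained in polynomial time. All statements about power concern alternatives inside the multivariate Poisson family.
\end{remark}

\section*{Appendix}
\subsection*{Proofs}

The norm $\|\cdot\|$ is submultiplicative, every pgf has norm 1, and the distance between two pgf's is twice the total variation distance between their laws. We use Assouad's lemma and the usual inequalities between divergences as in Tsybakov (2009, Chapter 2). We also use Le Cam's bound: if a parameter differs by $\Delta$ under two laws of the sample whose total variation distance is at most $1/2$, then every estimator has expected absolute error at least $\Delta/4$ under one of them.

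\pf{Proposition \ref{bounded}}
Let $i\in U$ and $\theta=\sum_{A\ni i}\zeta_A$. For $0\leq t\leq1$, let $\zeta^{(t)}$ be obtained from $\zeta$ by multiplying by $1-t$ the entries with $A\ni i$. We claim that
\begin{equation}\label{rec}
\pi_U(\zeta)=\int_0^1e^{-t\theta}\sum_{A\ni i}\zeta_A\,\pi_{U\setminus A}(\zeta^{(t)})\,dt .
\end{equation}
Suppose first that $\zeta\geq0$, and let the shocks $A$ arrive in $[0,1]$ as independent Poisson processes with rates $\zeta_A$. The left side is the probability that they cover $U$. The first shock containing $i$ arrives at time $t$ and equals $A$ with density $\zeta_Ae^{-t\theta}$. Given this, the numbers of the remaining shocks are independent Poisson variables with means $\zeta^{(t)}$, and these shocks must cover $U\setminus A$. This proves (\ref{rec}) for $\zeta\geq0$. Both sides are entire, so it holds for all complex $\zeta$.

We now use induction on $|U|$, starting from $\pi_\emptyset=1$. Each of the conditions (a) and (b) passes from $\zeta$ to $\zeta^{(t)}$, and $|U\setminus A|<|U|$ in (\ref{rec}). In case (a), with $a=\sum_{A\ni i}\lambda_A\leq\mu$,
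\[|\pi_U(\zeta)|\leq\int_0^1|s|\,a\,e^{-ta\,{\rm Re}\,s}dt=|s|\int_0^ae^{-t\,{\rm Re}\,s}dt\leq1 .\]
In case (b), with $a=\sum_{A\ni i}|\zeta_A|$, we get $|\pi_U(\zeta)|\leq\int_0^1ae^{ta}dt=e^a-1\leq1$. \fin

\pf{Theorem \ref{stable}}
Since $P_\lambda(T\subseteq Z(\boldsymbol X))=e^{-\lambda[T]}$, we have $E_\lambda\phi_{U,\zeta}(\boldsymbol X)=\pi_U(\lambda+\zeta)$. Adding 1 to the coordinates in $A$ changes $\phi_{U,\zeta}(x)$ into $\phi_{U\setminus A,\zeta}(x)$. The identity $E\{Y_Af(Y_A)\}=\lambda_AEf(Y_A+1)$ therefore gives, for $i\in[m]$,
\[E_\lambda\{X_i\phi_{U,\zeta}(\boldsymbol X)\}=\sum_{A\ni i}\lambda_A\,\pi_{U\setminus A}(\lambda+\zeta).\]
Writing both identities for $\lambda$ and for $\lambda'$, we obtain
\begin{align}
\sum_{A\ni i}(\lambda_A-\lambda'_A)\,\pi_{U\setminus A}(\lambda+\zeta)
&=\int x_i\phi_{U,\zeta}\,d(P_\lambda-P_{\lambda'})\notag\\
&\quad-\sum_{A\ni i}\lambda'_A\int\phi_{U\setminus A,\zeta}\,d(P_\lambda-P_{\lambda'}).\label{key}
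\end{align}
Fix $S$ and $i\in S$. For $U=S$ and $\zeta=-\lambda$, the left side equals $\kappa_S(\lambda)-\kappa_S(\lambda')$. This proves the second inequality.

For the first one, consider the entire function
\[H(s)=\sum_{A\ni i}(\lambda_A-\lambda'_A)\,\pi_{S\setminus A}(s\lambda).\]
We have $H(0)=\kappa_S(\lambda)-\kappa_S(\lambda')$, and $|H|\leq2\mu$ on $\Omega$ by Proposition \ref{bounded}(a). For real $s\geq1$, let $\boldsymbol X'$ have law $P_{(s-1)\lambda}$ and put $U=S\cap Z(\boldsymbol X')$. Since $P_{s\lambda}$ is the convolution of $P_\lambda$ and $P_{(s-1)\lambda}$, we have $\pi_{S\setminus A}(s\lambda)=E\,\pi_{U\setminus A}(\lambda)$. Averaging (\ref{key}) with $\zeta=0$ over this random set $U$ gives
\[|H(s)|\leq(1+\mu)\,\rho_0(P_\lambda,P_{\lambda'}),\qquad s\geq1 .\]
Choose an open rectangle that contains $[0,2]$, has its closure in $\Omega$, and depends only on $\mu$. Let $\gamma\in(0,1)$ be the harmonic measure of $[1,2]$ at the point 0, in the rectangle slit along $[1,2]$. The two-constants theorem (Ransford, 1995, Section 4.3) gives $|H(0)|\leq(2\mu)^{1-\gamma}\max_{[1,2]}|H|^\gamma$, as required. \fin

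The next lemma is a form of Maurey's sampling argument (Pisier, 1981).

\begin{lemma}\label{max}
Let $\{f_\omega\}$ be a countable family of real functions on $\mathbb N_0^m$, with weights $w(\omega)$ such that $\sum_\omega e^{-w(\omega)}\leq1$, and let $L\geq m$. Suppose that each $f$ in a class $\mathcal F$ can be written as $f(x)=Ef_\omega(x)$, for a random index $\omega$ such that $Ew(\omega)\leq L$ and $\sup_xEf_\omega(x)^2\leq1$. Then, for $n\geq m$ and $\lambda\in\Lambda_m$,
\[E_\lambda\max_{0\leq i\leq m}\ \sup_{f\in\mathcal F}\Big|\int x_if(x)\,d(\Pn-P_\lambda)\Big|\leq C\sqrt{L/n}.\]
In particular, the bound $C\sqrt{m/n}$ holds for any class of at most $2^{m+1}$ functions bounded by 1.
\end{lemma}

\pf{Lemma \ref{max}}
By symmetrization, it suffices to bound the expected supremum of $|n^{-1}\sum_k\sigma_kX_{ki}f(\boldsymbol X_k)|$, where the $\sigma_k$ are independent random signs. Condition on the data. With $y_k=X_{ki}f_\omega(\boldsymbol X_k)$, put $V_{i\omega}=|\sum_k\sigma_ky_k|/(\sum_ky_k^2)^{1/2}$, where $0/0=0$. The sub-Gaussian inequality for sums of signs gives $E\exp(V_{i\omega}^2/4)\leq\sqrt2$. Hence
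\[M=1+\sum_{i,\omega}\exp\{V_{i\omega}^2/4-w(\omega)\}\]
has mean at most $1+\sqrt2(m+1)$, and $V_{i\omega}^2\leq4\{w(\omega)+\log M\}$ for all $i$ and $\omega$. By the Cauchy--Schwarz inequality with respect to the random index, every $f\in\mathcal F$ satisfies
\[\Big|\frac1n\sum_k\sigma_kX_{ki}f(\boldsymbol X_k)\Big|\leq2\Big(\frac{L+\log M}{n}\Big)^{1/2}\Big(\frac1n\sum_kX_{ki}^2\Big)^{1/2}.\]
Finally, $E\log M\leq Cm$ by Jensen's inequality, and
\[E_\lambda\max_i\frac1n\sum_kX_{ki}^2\leq1+\mu+\mu^2+\Big\{\frac1n\sum_{i=1}^m{\rm Var}(X_i^2)\Big\}^{1/2}\leq C .\]
Another application of the Cauchy--Schwarz inequality gives the result. For the last assertion, take nonrandom indices and constant weights $(m+1)\log2$. \fin

\pf{Proposition \ref{emp}}
The bound for $\rho_0$ is the last assertion of Lemma \ref{max}. Suppose that $\mu<\log2$, and define $r$ and $a$ by
\[(1+2/r)\mu=\log2,\qquad e^a=1+1/r .\]
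Given $\nu\in\Lambda_m$, let $\eta=(\eta_A)$ have independent Poisson entries with means $r\nu_A$. Then $Ee^{a\eta[T]}=e^{\nu[T]}$, so that
\[\phi_{U,-\nu}(x)=E\,\phi_{U,-a\eta}(x).\]

We next bound the second moment. Take two disjoint copies of $[m]$, and write the subsets of their union as pairs. Define $\zeta$ on these subsets by
\[\zeta_{(A,\emptyset)}=\zeta_{(\emptyset,A)}=-(1+1/r)\nu_A,\qquad\zeta_{(A,A)}=\nu_A/r,\]
all other entries being zero. Then
\[\log Ee^{a\eta[T]+a\eta[T']}=-\zeta[(T,T')] .\]
Indeed, a set $A$ contributes $\nu_A$ to each side if it meets exactly one of $T$ and $T'$, and $(2+1/r)\nu_A$ if it meets both. Expanding the square gives $E\,\pi_V(-a\eta)^2=\pi_{(V,V)}(\zeta)$ for every $V\subseteq[m]$. The absolute values of the entries of $\zeta$ that contain a given coordinate add up to at most $(1+2/r)\mu=\log2$. By Proposition \ref{bounded}(b) in dimension $2m$, we conclude that $E\,\phi_{U,-a\eta}(x)^2\leq1$ for all $x$.

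Apply Lemma \ref{max} with $\omega=(U,\eta)$, where $\eta$ ranges over the vectors of nonnegative integers, with $f_\omega=\phi_{U,-a\eta}$, and with
\[w(U,\eta)=(m+2)\log2+\log(2m)\sum_A|A|\,\eta_A .\]
These weights are admissible, because
\[\sum_\omega e^{-w(\omega)}=\frac14\prod_A\big\{1-(2m)^{-|A|}\big\}^{-1}\leq\frac14\exp\{2(e^{1/2}-1)\}<1 .\]
Since $\sum_A|A|\nu_A\leq\mu m$, we have $Ew(U,\eta)\leq Cm\log m$, and the result follows. \fin

\pf{Theorem \ref{cum}}
\emph{Upper bounds.} They are trivial for $n<m$, since $0\leq\kappa_S\leq\mu$. For $n\geq m$, combine the inequality $\rho(P_{\widehat\lambda_n},P_\lambda)\leq2\rho(\Pn,P_\lambda)$ with Theorem \ref{stable}, Proposition \ref{emp} and Jensen's inequality.

\emph{Lower bound in (a).} Let $\tau^2=\min\{1,m/(\mu n)\}$. For $\sigma=(\sigma_2,\ldots,\sigma_m)\in\{0,1\}^{m-1}$, give intensity $\mu(1+\tau\sigma_j)/(2m)$ to the set $[m]\setminus\{j\}$, $2\leq j\leq m$, and intensity zero to all other sets. If $1\in S$, then $\kappa_S$ is the sum of these intensities over $j\notin S$. Two vectors $\sigma$ at Hamming distance $k$ thus have cumulant vectors at distance at least $\mu\tau k/(4m)$.

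If $k=1$, the Kullback--Leibler divergence between the laws of $n$ copies of $(Y_A)$ is at most $n\mu\tau^2/(2m)\leq1/2$. The laws of the observed samples are then within $1/2$ in total variation. Assouad's lemma gives $R_{n,m}\geq c\tau$.

\emph{Part (c).} Fix $\theta\in(\log2,\mu)$ and put $\tau=\min\{1,\mu-\theta\}/2$. We identify power series with their coefficient sequences, and write $\chi(f,p)=\sum_xf(x)^2/p(x)$ for $p\geq0$. This quantity is subadditive in the pair $(f,p)$ and decreasing in $p$. It does not increase when $f$ and $p$ are multiplied by the same pgf.

On a block of $M\geq2$ coordinates, let $G$ be the pgf of independent Poisson variables $\xi_1,\ldots,\xi_M$ with mean $\theta$. Let $F=u_1\cdots u_M$ and $F^*=M^{-1}\sum_iF/u_i$. At a point $x$ with no zero coordinate, the ratio of the coefficients of $F^*G$ and $FG$ is $M^{-1}\sum_i\theta/x_i$. Therefore
\[\chi_0:=\chi\big((F-F^*)G,\,F^*G\big)=E\Big[\Big(\frac1M\sum_{i=1}^M\frac{\theta}{1+\xi_i}\Big)^{-1}\Big]-1 .\]
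We have $E\{\theta/(1+\xi_i)\}=1-e^{-\theta}$. The variable in square brackets is at most $M^{-1}\sum_i(1+\xi_i)/\theta$, so it is uniformly integrable. Thus $\chi_0\to1/(e^\theta-1)<1$ as $M\to\infty$. Fix $M$ such that $0<\chi_0<1$.

Take $N=\lceil\log n/\log(4/\chi_0)\rceil$ disjoint blocks, which is possible when $m\geq C\log n$, and let $S$ be their union. With products taken over the blocks, put
\[\overline G=\prod G_j,\qquad\Phi=\prod F_j^*,\qquad f_\pm=2^{-N}\prod(F_j\pm F_j^*).\]
For $0\leq t\leq1$, $f_++tf_-$ is the pgf of the indicator vector of a random set. Hence
\[p_t=\overline G\,\exp\{\tau(\Phi-1)+\tau(f_++tf_--1)\}\]
is the pgf of an MPD with means at most $\mu$ and with $\kappa_S=\tau(1+t)2^{-N}$. With $a_l=e^{-\tau}\tau^l/l!$, its Fisher information in $t$ satisfies
\begin{align*}
\chi(\tau f_-p_t,\,p_t)&\leq\tau^2\chi\Big(f_-\overline G\sum_{l\geq0}a_l\Phi^l,\ \overline G\sum_{l\geq0}a_{l+1}\Phi^{l+1}\Big)\\
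&\leq\tau^2\sum_{l\geq0}\frac{a_l^2}{a_{l+1}}\,\chi(f_-\overline G,\,\Phi\overline G)=\tau(1+\tau)\Big(\frac{\chi_0}4\Big)^N\leq\frac1n .
\end{align*}
It follows that $\sum_x\{\sqrt{p_1(x)}-\sqrt{p_0(x)}\}^2\leq1/(4n)$, so the two laws of the sample are within $1/2$ in total variation. Le Cam's bound gives $R_{n,m}\geq\tau2^{-N}/4\geq cn^{-\beta}$, where $\beta=\log2/\log(4/\chi_0)<1/2$. The last assertion follows on taking $m=\lceil C\log n\rceil$. \fin

\pf{Corollary \ref{test}}
By Markov's inequality, $\rho(\Pn,P_\lambda)\leq\delta_n/\alpha$ with probability at least $1-\alpha$. On this event the test accepts if $\lambda\in\mathcal H$. On the same event, acceptance implies $\inf_{\lambda'\in\mathcal H}\rho(P_\lambda,P_{\lambda'})\leq2\delta_n/\alpha$. By Theorem \ref{stable}, this contradicts the assumed separation when $C$ is large enough. \fin

\pf{Proposition \ref{mask}}
\emph{Step 1: the construction.} Put $h=\min\{\mu,1\}/(16J^6)$. Let $q_1,\ldots,q_J$ be independent, with $q_a$ uniform on $[ha^2,h(a^2+1)]$. Then $q_a\leq2J^2h\leq1/8$. Call \emph{blocks} the dyadic intervals of $\{1,\ldots,2^J\}$, from the whole set down to the singletons. For a block $I$, define
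\[\beta_{I,a}=E\prod_{i\in I}(1+q_av_i),\qquad G_I=\exp\Big\{2J\sum_{a=1}^J(\beta_{I,a}-1)\Big\},\qquad g=\prod_IG_I^{\,J}.\]
Each $\beta_{I,a}$ is the pgf of the indicator vector of a random subset of $I$, so $g$ is the pgf of an MPD. Every coordinate lies in $J+1$ blocks, and its mean is at most $(J+1)\cdot J\cdot2J\cdot J\cdot2J^2h\leq\mu/2$.

\emph{Step 2: interpolation weights.} Let $L_a(z)=\prod_{k\neq a}(z-q_k)/(q_a-q_k)$, and let $L_{a,l}$ be its coefficient of $z^{l-1}$. We use nodes near the squares, as in \v Spalek (2008), because
\[\prod_{k\leq J,\,k\neq a}\frac{k^2}{|k^2-a^2|}=\frac{2\,(J!)^2}{(J-a)!\,(J+a)!}\leq2 .\]
For $k\neq a$ we have $|q_a-q_k|\geq h(|a^2-k^2|-1)$ and $|a^2-k^2|\geq3$. Moreover, $\sum_{k\neq a}|a^2-k^2|^{-1}\leq\sum_{k\neq a}(a-k)^{-2}<4$. Consequently
\[|L_a(0)|\leq2\prod_{k\neq a}\frac{1+k^{-2}}{1-|a^2-k^2|^{-1}}\leq C .\]
Now $L_a(z)=L_a(0)\prod_{k\neq a}(1-z/q_k)$ and $\sum_k1/q_k\leq2/h$. Hence, for all $l\geq1$,
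\begin{equation}\label{lag}
|L_{a,l}|\leq C\Big(\frac2h\Big)^{l-1},\qquad
\Big|\frac{\partial L_{a,l}}{\partial q_a}\Big|=\Big|L_{a,l}\sum_{k\neq a}\frac1{q_a-q_k}\Big|\leq\frac6h\,|L_{a,l}| .
\end{equation}

\emph{Step 3: power sums on one block.} Fix $I$, and put
\[s_l=\sum_{i\in I}v_i^l,\qquad\Pi=\prod_{a=1}^J\prod_{i\in I}(1+q_av_i).\]
Since $\|v_i\|=2$, the series $1+zv_i$ has an inverse of norm at most $4/3$ whenever $|z|\leq1/8$. Lagrange interpolation in $z$, with its exact remainder, gives
\[\frac{v_i}{1+zv_i}=\sum_aL_a(z)\frac{v_i}{1+q_av_i}+\frac{v_i^{J+1}\prod_a(q_a-z)}{(1+zv_i)\prod_a(1+q_av_i)} .\]
Multiply by $\Pi$, sum over $i\in I$ and take the coefficient of $z^{l-1}$. The result is
\begin{equation}\label{parts}
(-1)^{l-1}s_l\,\Pi=\sum_aL_{a,l}\,\frac{\partial\Pi}{\partial q_a}+\mathcal E_l ,
\end{equation}
where $\mathcal E_l$ comes from the remainders. As $\Pi/\prod_a(1+q_av_i)$ is a pgf, Cauchy's estimate on $|z|=1/8$ shows that
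\[\|\mathcal E_l\|\leq2^J\cdot8^{l-1}\cdot2^{J+1}\cdot4^{-J}\cdot\tfrac43\leq8^l .\]
Take expectations in (\ref{parts}), and integrate the term of index $a$ by parts with respect to $q_a$, whose density is $1/h$. By (\ref{lag}) and $\|\Pi\|=1$, the two boundary terms and the remaining integral have total norm at most $C(2/h)^l$. Since $E\Pi=\prod_a\beta_{I,a}$, we obtain
\[\Big\|s_l\prod_a\beta_{I,a}\Big\|\leq CJ(2/h)^l+8^l .\]
Now $G_I$ is the expectation of $\prod_a\beta_{I,a}^{N_a}$, where the $N_a$ are independent Poisson variables with mean $2J$. All of them are positive, except with probability at most $Je^{-2J}\leq2^{-J}$. On the exceptional event we use $\|s_l\|\leq2^{J+l}$. Therefore
\begin{equation}\label{power}
\|s_lG_I\|\leq CJ(2/h)^l+8^l+2^l\leq K_0^{\,l},\qquad l\geq1,
\end{equation}
for a number $K_0$ with $1\leq K_0\leq CJ/h\leq CJ^7$.

\emph{Step 4: low degrees on one block.} Let $v_I=(v_i)_{i\in I}$. Newton's formula states that
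\[e_j(v_I)=\frac1{j!}\sum_\sigma{\rm sgn}(\sigma)\prod_{\text{cycles }\mathcal C\text{ of }\sigma}s_{|\mathcal C|},\]
where $\sigma$ ranges over the permutations of $j$ objects. If $j\leq J$, each factor $s_{|\mathcal C|}$ can be paired with its own copy of $G_I$. By (\ref{power}),
\begin{equation}\label{low}
\|e_j(v_I)\,G_I^{\,J}\|\leq K_0^{\,j},\qquad0\leq j\leq J .
\end{equation}

\emph{Step 5: all degrees.} The case $d=0$ is trivial, so let $d\geq1$. Given a set $S$ of $d$ coordinates, start from the whole set and keep halving every block that contains more than $J$ elements of $S$. This ends in a partition $\mathcal Q$ into blocks, with counts $j_I=|S\cap I|\leq J$. Call $(\mathcal Q,(j_I))$ the type of $S$. Every block that was halved is a union of members of $\mathcal Q$, so all sets with the counts $(j_I)$ on $\mathcal Q$ have the same type. Therefore
\[e_d(v)=\sum_{\rm types}\ \prod_{I\in\mathcal Q}e_{j_I}(v_I).\]
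By (\ref{low}), the product of each summand with $g$ has norm at most $K_0^d$.

It remains to count the types. At each of the $J$ levels above the singletons, at most $d/(J+1)$ blocks are halved. So $\mathcal Q$ is the set of leaves of a binary tree with fewer than $d$ internal nodes. There are at most $4^d$ such trees. Each has at most $d$ leaves, and hence at most $4^d$ choices of counts with sum $d$. The result follows with $K=16K_0$. \fin

\pf{Theorem \ref{int}}
For $N\geq1$ and $0<\delta\leq1/3$, let $D(N,\delta)$ be the least degree of a real polynomial $p$ such that $|p(0)-1|\leq\delta$ and $|p(k)|\leq\delta$ for $k=1,\ldots,N$. Clearly $1\leq D(N,\delta)\leq N$. It is known that, up to absolute constant factors,
\begin{equation}\label{deg}
D(N,\delta)\asymp\min\big\{N,\sqrt{N\log(1/\delta)}\big\}.
\end{equation}
For $\delta\geq2^{-N}$ this is due to Buhrman et al. (1999); see also de Wolf (2008). For smaller $\delta$ it follows by monotonicity.

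\emph{Upper bound.} We use approximate inclusion and exclusion (Linial and Nisan, 1990). Take $\delta=\varepsilon/(2\mu)$ and a polynomial $p$ as above, of degree $D=D(b,\delta)\leq C\sqrt{b\ell}$. Write $p(k)=\sum_{j\leq D}p_j\binom kj$. The coefficient $p_j$ is the $j$th forward difference of $p$ at 0, so $|p_j|\leq2^{j+1}$. The number
\[\sum_{A\supseteq B}\lambda_A\,p(|A\setminus B|)=\sum_{j\leq D}p_j\sum_{S\supseteq B,\ |S\setminus B|=j}\kappa_S\]
differs from $\lambda_B$ by at most $\mu\delta=\varepsilon/2$. Replacing $\kappa$ by $\kappa(\widehat\lambda_n)$ gives an estimator whose expected error is at most
\[\varepsilon/2+C(2b)^D(m/n)^{\gamma/2}.\]
This proves the bound for $n_B(\varepsilon)$. For the test, take an estimator with expected error at most $\varepsilon/8$, and reject when it exceeds $\varepsilon/2$.

\emph{Lower bound.} Suppose that $\lambda^-,\lambda^+\in\Lambda_m$ satisfy $\lambda^-_B=0$ and $\lambda^+_B>4\varepsilon$. Then both the estimation problem and the testing problem require
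\begin{equation}\label{two}
n\,d_{TV}(P_{\lambda^-},P_{\lambda^+})\geq1/2 .
\end{equation}
First take $\lambda^-=0$, and let $\lambda^+$ have the single nonzero entry $\lambda^+_B=5\varepsilon$. Then (\ref{two}) gives $n\geq1/(10\varepsilon)$, so that
\begin{equation}\label{easy}
\log n\geq\ell/2>1 .
\end{equation}

Next let $2^J$ be the largest power of 2 not exceeding $b$. Place the MPD of Proposition \ref{mask}, with pgf $g$, on $2^J$ coordinates outside $B$. Put $N=\lfloor2^J/(2K)\rfloor$, so that $N+1\geq cb/(\log b)^7$. If $N<\ell$, the asserted bound follows from (\ref{easy}). Assume therefore that $N\geq\ell$.

Let $\delta=4\varepsilon/\mu\leq\sqrt\varepsilon/3$ and $D=D(N,\delta)$. By (\ref{deg}), $D\geq c\sqrt{N\ell}$. We match moments by duality, as in Lepski, Nemirovski and Spokoiny (1999). On $\{0,\ldots,N\}$, the indicator of 0 is at uniform distance greater than $\delta$ from the polynomials of degree less than $D$. Hence there are real numbers $w_0,\ldots,w_N$ such that
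\[\sum_k|w_k|=1,\qquad w_0>\delta,\qquad\sum_kw_k\binom kd=0\quad(0\leq d<D).\]
Their positive parts $w_k^+$ and their negative parts $w_k^-$ both have sum $1/2$. With $Q_k$ as in (\ref{unif}), put
\[\psi^\pm=\mu\sum_{k=0}^Nw_k^\pm\,(u^BQ_k-1),\qquad g^\pm=g\,e^{\psi^\pm}.\]
The series $u^BQ_k$ is the pgf of the indicator vector of the union of $B$ with a random set of size $k$, disjoint from $B$. So $g^\pm$ are the pgf's of two members $\lambda^\pm$ of $\Lambda_m$, with $\lambda_B^-=0$ and $\lambda_B^+=\mu w_0>4\varepsilon$. Moreover,
\[g^+-g^-=\mu\,u^B\Big(\sum_kw_kQ_k\Big)\,g\int_0^1e^{t\psi^++(1-t)\psi^-}dt ,\]
and the integral is a pgf. The terms of (\ref{unif}) with $d<D$ cancel in $\sum_kw_kQ_k$. Since $\binom kd/\binom{2^J}d\leq(N/2^J)^d$, Proposition \ref{mask} gives
\[\|g^+-g^-\|\leq\mu\sum_{d\geq D}(NK/2^J)^d\leq\mu\,2^{1-D}.\]
By (\ref{two}), $\log n\geq D\log2-\log(2\mu)$. Combining this with (\ref{easy}) yields $\log n\geq c\{\ell+\sqrt{N\ell}\}$, which completes the proof. \fin

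\pf{Theorem \ref{epgf}}
With $u$ and $i$ as in the definition of $F_{B,n}$, and $g=g(\cdot\,;\lambda)$,
\[F_B(z):=z^{|B|}\frac{u_i}{g(u)}\frac{\partial g(u)}{\partial u_i}=\sum_{A\ni i}\lambda_A\,z^{|A\setminus B|+|B\setminus A|}.\]
The right side is a polynomial, bounded by $\mu$ on the unit disc, with $F_B(0)=\lambda_B$. The function $W$ is bounded and analytic in the disc, and $W(0)=1$. By Poisson's formula, its boundary modulus is $\delta^{1-\pi/t}$ on the arc $|\vartheta|<t$, and $\delta$ almost everywhere else. The mean value property of $F_BW$ therefore gives
\begin{equation}\label{carl}
|\widetilde\lambda_B-\lambda_B|\leq\mu\delta+\frac{\delta^{-\pi/t}}{2\pi}\int_{-t}^t|F_{B,n}-F_B|(e^{{\rm i}\vartheta})\,d\vartheta .
\end{equation}

Fix $z=e^{{\rm i}\vartheta}$ with $|\vartheta|\leq t$. Since $1-\cos y\leq|y|$ and $\sum_A|A|\lambda_A\leq\mu m$, we have $|g(u)|\geq e^{-\mu mt}$. Projection onto a disc is a contraction, so
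\[|g_n|\,|F_{B,n}-F_B|\leq\Big|\frac{\partial(g_n-g)}{\partial u_i}\Big|+\mu|g_n-g| .\]
As $|F_{B,n}-F_B|\leq2\mu$, it follows that
\[|g|\,|F_{B,n}-F_B|\leq\Big|\frac{\partial(g_n-g)}{\partial u_i}\Big|+3\mu|g_n-g| .\]
Apply Lemma \ref{max} to the real and imaginary parts of the functions $x\mapsto\prod_ju_j^{x_j}$, one for each $B$. For $n\geq m$, the expected maximum over $B$ of the right side is at most $C\sqrt{m/n}$. By (\ref{carl}),
\[E_\lambda\max_B|\widetilde\lambda_B-\lambda_B|\leq\frac\varepsilon2+C\delta^{-\pi/t}e^{\mu mt}\sqrt{\frac mn}\leq\frac\varepsilon2+\frac{\exp\{C(\ell+\sqrt{m\ell})\}}{\sqrt n},\]
and the result follows. \fin

\section*{BIBLIOGRAPHY}

\bib Aizenberg, L. (1993). {\it Carleman's Formulas in Complex Analysis}. Dordrecht: Kluwer.

\bib Buchmann, B., and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. {\it The Annals of Statistics}, {\bf 31}, 1054--1074.

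\bib Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. {\it Proceedings of the 40th Symposium on Foundations of Computer Science}, 358--368.

\bib Chhor, J., and Carpentier, A. (2020). Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766.

\bib De, A., O'Donnell, R., and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

\bib de Wolf, R. (2008). A note on quantum algorithms and the minimal degree of $\epsilon$-error polynomials for symmetric functions. {\it Quantum Information and Computation}, {\bf 8}, 943--950.

\bib Dvir, Z., Rao, A., Wigderson, A., and Yehudayoff, A. (2012). Restriction access. {\it Proceedings of the 3rd Innovations in Theoretical Computer Science Conference}, 19--33.

\bib Dwass, M., and Teicher, H. (1957). On infinitely divisible random vectors. {\it The Annals of Mathematical Statistics}, {\bf 28}, 461--470.

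\bib Holgate, P. (1964). Estimation for the bivariate Poisson distribution. {\it Biometrika}, {\bf 51}, 241--245.

\bib Inouye, D. I., Yang, E., Allen, G. I., and Ravikumar, P. (2017). A review of multivariate distributions for count data derived from the Poisson distribution. {\it WIREs Computational Statistics}, {\bf 9}, e1398.

\bib Karlis, D., and Meligkotsidou, L. (2005). Multivariate Poisson regression with covariance structure. {\it Statistics and Computing}, {\bf 15}, 255--265.

\bib Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probability Theory and Related Fields}, {\bf 113}, 221--253.

\bib Linial, N., and Nisan, N. (1990). Approximate inclusion-exclusion. {\it Combinatorica}, {\bf 10}, 349--365.

\bib Moitra, A., and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. arXiv:1302.1515.

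\bib Novoa-Mu\~noz, F. (2019). Goodness-of-fit tests for the bivariate Poisson distribution. arXiv:1902.08936.

\bib Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2014). Testing for the bivariate Poisson distribution. {\it Metrika}, {\bf 77}, 771--793.

\bib Novoa-Mu\~noz, F., and Jim\'enez-Gamero, M. D. (2016). A goodness-of-fit test for the multivariate Poisson distribution. {\it SORT}, {\bf 40}, 113--138.

\bib Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Expos\'e V. Palaiseau: \'Ecole Polytechnique.

\bib Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

\bib Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge: Cambridge University Press.

\bib Smith, K. D., Jafarpour, S., Swami, A., and Bullo, F. (2020). Topology inference with multivariate cumulants: the M\"obius inference algorithm. arXiv:2005.07880.

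\bib \v Spalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

\bib Teicher, H. (1954). On the multivariate Poisson distribution. {\it Skandinavisk Aktuarietidskrift}, {\bf 37}, 1--9.

\bib Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. New York: Springer.

\bib Vardi, Y. (1996). Network tomography: estimating source-destination traffic intensities from link data. {\it Journal of the American Statistical Association}, {\bf 91}, 365--377.

\bib Wang, S., and Wei\ss, C. H. (2026). Novel Stein-type characterizations of bivariate count distributions with applications. arXiv:2602.23775.

\end{document}
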